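# Why Slash Heads Are Rank-One and Why They Echo: Training with RoPE Stops at a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slash-Dominant Heads (SDHs) place their attention on a fixed sub-diagonal. In pretrained language models they have nearly rank-one queries and keys, rely on the high and medium frequencies of Rotary Position Embedding (RoPE), and often show faint extra slashes thousands of tokens away. Where do these properties come from? We derive all three from training. We train the full query and key matrices of a head, with weight decay $\omega$, to attend to a given lag in a context of length $N$. For every frequency schedule and almost every initialization, gradient flow converges to a global minimizer in which all tokens share one query and one key. For the standard geometric schedule with almost any ratio, we determine this minimizer as $N\to\infty$. It spreads its amplitude evenly over the frequencies above $1/N$, and it sits at a phase transition where local and long-range slashes coexist. A fraction $(1+o(1))\,\omega/\omega_*$ of its attention goes to distance $N^{1-o(1)}$. There it lies on $N^{\sigma+o(1)}$ slashes of score $N^{-\sigma+o(1)}$ each, with explicit constants $\omega_*$ and $\sigma<1$. We also show that every slash head of asymptotically least norm is nearly rank-one and has these long-range slashes, however it was obtained.

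## 1 Introduction

Some attention heads pass information from position $i-\Delta$ to position $i$, whatever the prompt says. They form the first half of the induction circuit (Olsson et al., 2022), and sparse-attention systems exploit them (Jiang et al., 2024). Cheng et al. (2026) named them Slash-Dominant Heads and reported three regularities in open models.

1. Their queries and keys are almost rank-one, and the slash persists on random tokens.
2. High and medium RoPE frequencies produce the slash, while low ones barely matter.
3. Weak slashes also occur at offsets in the hundreds and thousands.

Their theory builds versions of the first two observations into the model. The weights are restricted so that queries and keys are rank-one throughout training, and the frequencies are assumed to sum to a pulse. A fuller study of the third observation is left as future work. This leads to our question:

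> *Why does training produce rank-one slash heads, and why do they come with long-range slashes that the task never asked for?*

**Trained heads (Section 4).** We train unrestricted query and key matrices with weight decay.

- **Rank one emerges.** Every critical point has token-independent queries and keys. From almost every initialization, gradient flow reaches a global minimizer.
- **High and medium frequencies are selected.** Under standard RoPE, the minimizer gives asymptotically the same amplitude to almost all frequencies above $1/N$, and a vanishing share of its norm to the rest.
- **Long-range slashes appear.** We find the total attention they receive, their number, their height and their offsets.

The last point has a simple mechanism. Below a critical amplitude, lags at which the rotations nearly realign take almost all the attention. Above it, they receive almost none, so extra amplitude is not worth its cost. Weight decay therefore stops training at the critical amplitude, where both kinds of slash coexist.

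**Other heads and longer contexts (Section 5).** The same structure is forced on every slash head of least norm, whatever loss or optimizer produced it. Moreover, no change of frequencies extends the trained head to a polynomially longer context.

> **Takeaway of the Analysis:** Rank-one queries and keys, the use of high and medium frequencies, and long-range slashes all follow from implementing one slash with as little norm as RoPE allows.

**Roadmap.** Section 2 reviews related works and Section 3 fixes notation. Sections 4 and 5 state the results. Section 6 compares them with measured offsets and gives their limitations. Appendices A–E contain the proofs.

## 2 Related Works

**Slash patterns and RoPE.** RoPE is due to Su et al. (2024). Barbero et al. (2025) and Urrutia et al. (2025) construct positional heads and link them to high frequencies. Wu et al. (2026) relate frequency use to the range of dependencies in the data. Fittschen et al. (2026) find previous-token heads with nearly constant queries and keys.

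The idea that distant slashes come from periodicity is also earlier work. Yang et al. (2026) explain repeated diagonals by one dominant frequency. Du et al. (2026) call them ghost sub-diagonals and prove that, for constant queries and keys, the largest logit nearly recurs at infinitely many lags. That statement concerns an unbounded context. We determine the extra slashes inside the training context, for the head that training selects.

**Training dynamics.** Nichani et al. (2024) and Chen et al. (2024) analyze induction heads with other positional encodings. Cheng et al. (2026) treat RoPE under the pulse condition discussed in Section 4.2. Our collapse argument, which combines Jensen's inequality with strict saddles, follows a pattern known from neural collapse (Zhu et al., 2021). The logit scale $\log N$ appears in Chiang and Cholak (2022) and Chen et al. (2025).

**Lacunary sums and self-similar measures.** RoPE logits are lacunary trigonometric sums, whose large deviations depend on arithmetic (Aistleitner et al., 2023). Our one deep external tool is the $L^q$-dimension theorem of Shmerkin (2019), which builds on Hochman (2014). It controls the softmax normalizer below the transition. To identify the lags that matter at the transition, we combine a perturbation argument with a weighted version of the counting method of Erdős (1940) and Kahane (1971). Our treatment of the causal mask is in the spirit of Gaussian domination (Fröhlich et al., 1976).

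## 3 Preliminaries

**Attention with RoPE.** We identify the head space $\mathbb R^d$ with $\mathbb C^m$, where $d=2m$, and write $\theta_0,\dots,\theta_{m-1}$ for the frequencies. The last token of a prompt has query $q$, and the token at lag $x\in\{1,\dots,N\}$ has key $k^{(x)}$. The logits and scores are
$$
L_x=\operatorname{Re}\sum_{l<m}q_l\,\overline{k^{(x)}_l}\,e^{i\theta_lx},
\qquad
S_x=\frac{e^{L_x}}{\sum_{x'=1}^N e^{L_{x'}}}.
$$
The factor $d^{-1/2}$ is absorbed into the weights. A token does not attend to itself, except where Theorem 5.1 allows it.

**Constant heads.** A head is *constant* if all tokens share one query $q$ and one key $k$. Fix a target lag $1\le\Delta\le N/2$. Index lags by their displacement $y=x-\Delta$, which ranges over $Y=\{1-\Delta,\dots,N-\Delta\}$. Define
$$
c_l=q_l\overline{k_l}\,e^{i\theta_l\Delta},\qquad
G_c(y)=\operatorname{Re}\sum_l c_l\,(1-e^{i\theta_ly}),\qquad
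\Phi(c)=\log\sum_{y\in Y}e^{-G_c(y)}.
$$
The function $\Phi$ is convex and nonnegative, and the attention distribution is
$$
\nu(y):=S_{\Delta+y}=e^{-G_c(y)-\Phi(c)}.
$$
Earlier rows of the attention matrix normalize over fewer lags. Hence the average slash score of Cheng et al. at lag $\Delta+y$ is at least $\nu(y)$, for every prompt distribution.

**Closeness to rank one.** For a random query $q\in\mathbb R^d$, let $r_1(Q)$ be the largest eigenvalue of $\mathbb E[qq^\top]$ divided by its trace. Define $r_1(K)$ in the same way.

## 4 Theoretical Study of Trained Slash Heads

### 4.1 Data Model

Tokens are drawn independently from any distribution on a finite vocabulary. Token $t$ has embedding $z(t)\in\mathbb R^{d_0}$.

**Assumption 4.1 (Cone).** There is a unit vector $v$ with $\mathbb E\,z(t)=v$ and $\langle v,z(t)\rangle=1$ for every token $t$.

The embeddings may have any rank. The assumption covers a cone with its mean on the axis, and arbitrary centered embeddings with trainable query and key biases (append a coordinate equal to one). It also covers a separate trainable query and key for each of $V$ equally likely tokens (take $z(t)=\sqrt V\,e_t$).

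### 4.2 Frequency Schedule

Standard RoPE with base $b$ has $\theta_l=\lambda^{-l}$, with ratio $\lambda=b^{1/m}>1$. We fix $\lambda$, let $N$ grow, and require only $b\ge N$. Equivalently,
$$
m\ge n:=\lceil\log_\lambda N\rceil .
$$
Thus $d=O(\log N)$ is allowed.

The pulse condition of Cheng et al. cannot hold in this regime. It asks that $|\sum_s\cos(\theta_sx)-C_1\mathbf 1_{x=0}-C_2|\le LC_1/N$ for $|x|\le N$, with $L$ constant. If $C_1>0$ and $r<N/\max(L,1)$, the $r\times r$ matrix with entries $\sum_s\cos(\theta_s(i-j))-C_2$ is then strictly diagonally dominant. Its rank is at most $d+1$, so $d=\Omega(N)$.

Our results are expressed through two functions:
$$
h(a)=-\log\int_0^{2\pi}e^{-a(1-\cos u)}\frac{du}{2\pi}=a-\log I_0(a),
\qquad
D_j(y)=\sum_{l<j}\bigl(1-\cos(\lambda^{-l}y)\bigr).
$$
Here $I_0$ is the modified Bessel function. On $[0,\infty)$, $h$ is unbounded and strictly concave, with $h(0)=0$ and $0<h'\le1$. The quantity $D_j(y)$ is small when $y$ is nearly a common period of the $j$ fastest rotations. Define $\beta$, $\omega_*$ and $\sigma$ by
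$$
h(\beta)=\log\lambda,\qquad \omega_*=h'(\beta),\qquad \sigma=\frac{\beta\,\omega_*}{\log\lambda}.
$$
Strict concavity gives $0<\sigma<1$.

### 4.3 Network Architecture and Training Settings

The head has $q=W_Qz$ and $k=W_Kz$, and every entry of $W_Q,W_K\in\mathbb C^{m\times d_0}$ is trained. We run gradient flow on both matrices simultaneously, with objective
$$
\mathcal L(W_Q,W_K)=\mathbb E[-\log S_\Delta]+\frac{\omega}{2}\bigl(\|W_Q\|_F^2+\|W_K\|_F^2\bigr),\qquad\omega>0.
$$
The first term is the cross-entropy of a copying task in which positions carry distinct values and the answer is the value at lag $\Delta$. No other lag is rewarded.

### 4.4 Main Theoretical Result

**Theorem 4.2 (Rank-One Collapse).** *Let Assumption 4.1 hold, and let the frequencies be arbitrary. Every critical point of $\mathcal L$ is a constant head. For Lebesgue-almost every initialization, gradient flow converges to a global minimizer of $\mathcal L$. Its coefficient vector minimizes $\Phi(c)+\omega\|c\|_1$, and $|q_l|=|k_l|$ for all $l$.*

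The learned attention pattern is therefore the same on every prompt. Our main theorem describes it.

**Theorem 4.3 (Coexistence of Local and Long-Range Slashes).** *The following holds for Lebesgue-almost every $\lambda>1$. Fix $\bar\omega<\omega_*$ and $\epsilon\in(0,1/2)$. For each $N$, take any $m\ge n$, any $1\le\Delta\le N/2$ and any weight decay with $e^{-\sqrt{\log N}}\le\omega\le\bar\omega$. As $N\to\infty$, the limit head of Theorem 4.2 has these properties.*

**(i) Local slash.** *For a constant $C_\lambda$,*
$$\nu(0)\ge1-C_\lambda\,\omega\log\log N .$$

**(ii) Frequency selection.** *We have*
$$\sum_{l<n}|c_l-\beta|+\sum_{l\ge n}|c_l|=o(n),$$
*and $\nu(y)=\exp\bigl(-\beta D_n(y)+o(n)\bigr)$ uniformly over $y\in Y$.*

**(iii) Long-range attention.** *We have*
$$
\nu\bigl(N^{\epsilon}\le|y|\le N^{1-\epsilon}\bigr)=o(\omega),
\qquad
\nu\bigl(|y|>N^{1-\epsilon}\bigr)=(1+o(1))\,\frac{\omega}{\omega_*}.
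$$

**(iv) Long-range slashes.** *All but $o(\omega)$ of the long-range attention lies on*
$$
\mathcal R_\epsilon=\bigl\{y\in Y:\ |y|>N^{1-\epsilon},\ \ |\beta D_n(y)-\sigma\log N|\le\epsilon\log N\bigr\}.
$$
*For large $N$ and every $y\in\mathcal R_\epsilon$,*
$$
N^{\sigma-2\epsilon}\le|\mathcal R_\epsilon|\le N^{\sigma+2\epsilon},
\qquad
N^{-\sigma-2\epsilon}\le\nu(y)\le N^{-\sigma+2\epsilon}.
$$

If $\omega\log\log N\to0$, the head is an SDH whose score tends to one. It still has polynomially many long-range slashes. Since $\sigma<1$, each exceeds the uniform level $1/N$ by a power of $N$ when $\epsilon$ is small.

The condition defining $\mathcal R_\epsilon$ does not involve the embeddings or the initialization. Different heads trained for the same lag therefore share their long-range offsets.

> **Takeaway 1:** A head trained for one slash divides its attention between the neighborhood of that slash and a sparse set of distant near-periods of RoPE. The distant share is asymptotically the weight decay divided by $\omega_*$.

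## 5 Extensions to Other Heads and Longer Contexts

**Heads of least norm.** The next result assumes neither a cone nor a training procedure, and it holds for every ratio.

**Theorem 5.1 (Necessity).** *Fix any $\lambda>1$, and let $m\ge n$ and $1\le\Delta\le N/2$. Let the query and key be arbitrary functions of the token, with tokens i.i.d. and self-attention allowed or not. Suppose $\mathbb E[-\log S_\Delta]=o(\log N)$, and put $B^2=\mathbb E\|q\|^2\,\mathbb E\|k\|^2$. Then*
$$
r_1(Q)\,r_1(K)\ge(1-o(1))\Bigl(\frac{\beta n}{B}\Bigr)^2 .
$$
*In particular $B\ge\beta n-o(n)$. If $B=\beta n+o(n)$, then $r_1(Q)\to1$ and $r_1(K)\to1$, and uniformly over $y\in Y$,*
$$
\mathbb E\,S_{\Delta+y}\ge\exp\bigl(-\beta D_n(y)-o(n)\bigr).
$$

The trained heads of Theorem 4.3 attain $B=\beta n+o(n)$.

**Length generalization.** Cheng et al. suggest editing the low frequencies to extend the context. For the trained head, no edit of the frequencies suffices.

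**Corollary 5.2 (Length Barrier).** *Take the head of Theorem 4.3. Replace its frequencies by arbitrary real numbers, multiply its logits by a constant $\gamma>0$, and run it at length $N'\ge N$. Its score at each lag $1\le\Delta'\le N'/2$ is at most*
$$
N^{h(\gamma\beta)/h(\beta)+o(1)}\big/N' .
$$

For $N'=N^{\tau}$ with $\tau>1$, this is polynomially small when $\gamma=1$. It stays polynomially small under log-length scaling, $\gamma=\log N'/\log N=\tau$, because $h(\tau\beta)<\tau h(\beta)$.

> **Takeaway 2:** A slash head of least norm must be nearly rank-one and must have long-range slashes. The trained head generalizes to all prompts of its training length, and it fails on polynomially longer ones.

## 6 Discussion

**Comparison with measured offsets.** Qwen2.5-7B has $b=10^6$ and $m=64$. This gives $\lambda\approx1.241$, $\beta\approx0.229$, $\omega_*\approx0.886$ and $\sigma\approx0.940$. At $N=6000$ we get $n=41$, close to the 42 frequencies that Cheng et al. class as high or medium.

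Theorem 4.3 suggests that many previous-token heads should share large offsets $1+y$, with $y$ a near-period. In the head lists of Cheng et al., offset 2294 occurs in 15 heads across four layers, and ten of these are also listed at offset 1. The table gives the number of turns made by the seven fastest rotations at three recurring offsets. A typical lag has $D_7\approx7$.

| Offset $1+y$ | Heads | $y\theta_l/2\pi$ for $l=0,\dots,6$ | $D_7(y)$ |
|---|---|---|---|
| 554 | 6 | 88.0, 70.9, 57.2, 46.1, 37.1, 29.9, 24.1 | 1.2 |
| 2294 | 15 | 364.9, 294.1, 237.0, 191.0, 153.9, 124.0, 99.9 | 0.5 |
| 3532 | 5 | 562.0, 452.9, 364.9, 294.1, 237.0, 191.0, 153.9 | 0.8 |

These examples were selected by hand. They illustrate the mechanism and do not test the asymptotic exponents.

**Limitations.** We train one head on a copying loss, whereas Cheng et al. train two layers on a regression loss. We give no convergence rate. Queries and keys depend on single tokens, as in a first layer. The limiting weight matrices are themselves rank-one, unlike those of pretrained heads. Finally, Theorem 4.3 excludes a null set of ratios that contains the algebraic ratios used in practice. It applies after an arbitrarily small random perturbation of the ratio. Theorems 4.2 and 5.1 have no such exception.

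## 7 Conclusion

We derived the rank-one structure and the frequency use of slash heads from training with standard RoPE. The same analysis shows that long-range slashes accompany the local one, and determines their total score, number, height and offsets. Extending it to heads whose inputs depend on the context remains open.

## A Proof of Theorem 4.2

We use two standard results.

- A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ map with everywhere invertible differential, almost no orbit converges to a fixed point at which the differential has an eigenvalue of modulus greater than one (Lee et al., 2019).

The objective $\mathcal L$ is analytic and has compact sublevel sets. Apply the second result to the time-one map of the flow. Almost every trajectory then converges to a critical point with positive semidefinite Hessian.

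**Critical points are constant heads.** For fixed $W_K$, the logits are real-linear in $W_Q$, so $\mathcal L$ is strictly convex in $W_Q$. At a critical point, $W_Q$ is thus the unique minimizer given $W_K$.

By Assumption 4.1, replacing $W_Q$ by $W_Qvv^\top$ replaces every query by the mean query. The query token is independent of the key tokens, so by Jensen's inequality the loss does not increase. Neither does $\|W_Q\|_F$. Uniqueness gives $W_Q=W_Qvv^\top$.

Given the query, the loss is jointly convex in all the keys. The same argument gives $W_K=W_Kvv^\top$.

**Optimality conditions.** Absorb $e^{i\theta_l\Delta}$ into $q_l$, so that $c_l=q_l\overline{k_l}$. Put
$$
g_l=\sum_{y\in Y}\nu(y)(1-e^{i\theta_ly}),
\qquad\text{so that}\qquad
d\Phi=-\operatorname{Re}\sum_lg_l\,dc_l .
$$
Stationarity reads $g_l\overline{k_l}=\omega\overline{q_l}$ and $g_lq_l=\omega k_l$. So either $q_l=k_l=0$, or else $|g_l|=\omega$, $|q_l|=|k_l|$ and $g_lc_l=\omega|c_l|$.

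Suppose $q_l=k_l=0$ and $|g_l|>\omega$. Setting $q_l=s\overline{g_l}/|g_l|$ and $k_l=s$ changes $\mathcal L$ by $(\omega-|g_l|)s^2+O(s^4)$, so the Hessian has a negative direction. At the limit point we therefore have
$$
|g_l|\le\omega,\qquad g_lc_l=\omega|c_l|\qquad\text{for all }l. \tag{1}
$$

**Global optimality.** By convexity and (1), every $c'$ satisfies
$$
\Phi(c')\ge\Phi(c)-\operatorname{Re}\sum_lg_l(c'_l-c_l)\ge\Phi(c)+\omega\|c\|_1-\omega\|c'\|_1 .
$$
For any other weights, let $c'$ be the coefficients of the mean query and mean key. Jensen's inequality and $|q_l|^2+|k_l|^2\ge2|q_lk_l|$ show that the objective there is at least $\Phi(c')+\omega\|c'\|_1$. The value at the limit point is $\Phi(c)+\omega\|c\|_1$, which is no larger. ∎

## B The Critical Amplitude

### B.1 Roadmap of the Proof

Let $\mathcal S_j=\{y\in\mathbb R:\lambda^{j-1}\le|y|<\lambda^j\}$ be the $j$-th shell. Call a sequence of sets $\mathcal A_j\subseteq\mathcal S_j$ *light* if
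$$
\int_{\mathcal A_j}e^{-\beta D_j(y)}\,dy\le e^{-\zeta j}
$$
for some $\zeta>0$ and all large $j$. The goal of this appendix is the following result.

**Proposition B.1.** *For almost every $\lambda>1$ and every $\epsilon>0$, the sets $\{y\in\mathcal S_j:|D_j(y)-\omega_*j|>\epsilon j\}$ are light.*

Section B.2 bounds exponential moments, which handles large values of $D_j$. Section B.3 shows that small values matter only when many consecutive phases almost vanish. Section B.4 rules this out for almost every $\lambda$.

Each $D_j$ is Lipschitz with constant $\lambda/(\lambda-1)$. Hence Proposition B.1 and bound (2) below also hold with integrals replaced by sums over integers.

### B.2 Exponential Moments

Call $\lambda$ *separated* if for every $H$ there is $R$ such that, for all large $j$,
$$
|P(1/\lambda)|\ge R^{-j}
$$
for every nonzero integer polynomial $P$ of degree less than $j$ with coefficients bounded by $H$. The next fact is standard (see Hochman, 2014), and we include its proof.

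**Lemma B.2.** *Almost every $\lambda>1$ is separated.*

*Proof.* Fix $H$ and $0<\rho_0<\rho_1<\rho_2<1$. First let $P(0)\ne0$. Then $|P(0)|\ge1$, and $|P|\le M:=H/(1-\rho_2)$ on the disc $|z|\le\rho_2$. By Jensen's formula, $P$ has at most $K$ zeros in $|z|\le\rho_1$, with $K$ independent of $P$.

Divide $P$ by the Blaschke factors of these zeros for the disc of radius $\rho_2$. The quotient $F$ has $|F|\le M$, $|F(0)|\ge1$ and no zeros in $|z|\le\rho_1$. Harnack's inequality for $\log(M/|F|)$ bounds $|F|$ below on $|z|\le\rho_0$, uniformly in $P$. Each Blaschke factor has modulus at least half the distance to its zero. Hence $\{\rho\in[0,\rho_0]:|P(\rho)|<\delta\}$ has measure at most $C\delta^{1/K}$.

Take $\delta=(4H+2)^{-Kj}$, sum over the at most $(2H+1)^j$ polynomials, and apply Borel–Cantelli. If $P(0)=0$, factor out a power of $z$, which costs at most a factor $\lambda^{-j}$. ∎

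**Theorem (Shmerkin, 2019, Theorem 1.11, for the one-point system and $q=2$).** *Let $\rho\in(0,1)$, and let $\eta_0,\eta_1,\dots$ be i.i.d. with a finitely supported, nondegenerate law $\pi$ on $\mathbb R$. Let $\mu$ be the law of $\sum_i\eta_i\rho^i$. Suppose that for some $R$ and infinitely many $r$, distinct digit strings give sums $\sum_{i<r}\eta_i\rho^i$ at least $\rho^{Rr}$ apart. Then, summing over dyadic intervals $J$ of length $2^{-s}$,*
$$
\lim_{s\to\infty}\frac{-\log\sum_J\mu(J)^2}{s\log2}=\min\Bigl\{1,\ \frac{\log\sum_x\pi(x)^2}{\log\rho}\Bigr\}.
$$

We group the phases in pairs, $u_i(y)=(\lambda^{-2i}y,\lambda^{-2i-1}y)\in\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and norms on $\mathbb T^2$ use normalized measure.

**Lemma B.3.** *Let $\lambda$ be separated. Let $\phi:\mathbb T^2\to(0,1]$ be the characteristic function of a nondegenerate law on $\mathbb Z^2$. Uniformly over intervals $I$ of length $\lambda^{2r}$,*
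$$
\int_I\prod_{i<r}\phi(u_i(y))^2\,dy\le e^{o(r)}\max\{1,\lambda^2\|\phi\|_2^2\}^r .
$$

*Proof.* Fix $\delta>0$ and condition the law on a large box. Since $\phi$ is bounded away from zero, the new characteristic function $\tilde\phi$ satisfies $\phi^2\le(1+\delta)|\tilde\phi|^2$ and $\|\tilde\phi\|_2^2\le(1+\delta)\|\phi\|_2^2$.

Use the ratio $\rho=\lambda^{-2}$ and the digits $\eta=\xi_1+\xi_2/\lambda$, where $(\xi_1,\xi_2)$ has the conditioned law. Separation of $\lambda$ gives the hypothesis of Shmerkin's theorem. It also makes the digits distinct, so $\sum_x\pi(x)^2=\|\tilde\phi\|_2^2$.

Let $U_r=\sum_{i<r}\eta_i\rho^i$, let $U_r'$ be an independent copy, and put $X=\lambda^{2r}$. The characteristic function of $U_r$ is $\prod_{i<r}\tilde\phi(u_i(y))$. Bound $\mathbf 1_I$ by $2e^{-(y-y_0)^2/2X^2}$, with $y_0$ the center of $I$. This gives
$$
\int_I\prod_{i<r}|\tilde\phi(u_i(y))|^2dy\le CX\,\mathbb E\,e^{-X^2(U_r-U_r')^2/2}\le C'X\sum_J\mu(J)^2,
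$$
where $J$ ranges over dyadic intervals of one length comparable to $1/X$. The second step uses that $U_r$ is within $O(1/X)$ of the infinite sum, together with $2\mu(J)\mu(J')\le\mu(J)^2+\mu(J')^2$.

By Shmerkin's theorem the right side is $e^{o(r)}\max\{1,\lambda^2\|\tilde\phi\|_2^2\}^r$. Let $\delta\to0$. ∎

Write $A(u)=2-\cos u_1-\cos u_2$. For $\alpha>0$, the function $e^{-\alpha A/2}$ equals one at the origin and has strictly positive Fourier coefficients, which are products of Bessel functions. Its squared norm is $e^{-2h(\alpha)}$. For separated $\lambda$ and $0<\alpha\le\beta$, Lemma B.3 with $r=\lfloor j/2\rfloor$ therefore gives
$$
\sup_{|I|=\lambda^j}\int_Ie^{-\alpha D_j(y)}dy\le\exp\bigl(j\,(h(\beta)-h(\alpha))+o(j)\bigr). \tag{2}
$$

### B.3 Small Values of $D_j$ Require Hits

A *$\tau$-hit* is an index $0\le l\le j-2$ such that $\lambda^{-l}y$ and $\lambda^{-l-1}y$ both lie within $\tau$ of $2\pi\mathbb Z$. Let $H_{j,\tau}(y)$ be the number of hits.

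**Lemma B.4.** *Let $\lambda$ be separated. For all $\epsilon,\tau>0$, the sets*
$$
\{y\in\mathcal S_j:\ D_j(y)<(\omega_*-\epsilon)j-2H_{j,\tau}(y)-1\}
$$
*are light.*

*Proof.* Let $\chi:\mathbb T^2\to[0,1]$ be continuous and even, with $\chi(0)=1$ and support in $[-\tau,\tau]^2$. Put
$$
\phi_0=e^{-\beta A/2},\qquad\psi=2\omega_*(1-\chi)-A .
$$
Under the density proportional to $\phi_0^2$, the mean of $A$ is $2h'(\beta)=2\omega_*$. Hence $\psi(0)=0$ and $\int\psi\phi_0^2<0$.

By uniform approximation, choose a real even trigonometric polynomial $f$ with
$$
f(0)=0,\qquad\int f\phi_0<0,\qquad\|2f/\phi_0-\psi\|_\infty\le\epsilon/2 .
$$
All Fourier coefficients of $\phi_0$ are positive, and $f$ has finitely many. So for small $s>0$, the function $\phi=\phi_0+sf$ is a positive characteristic function. For small $s$ we also have
$$
\|\phi\|_2\le\|\phi_0\|_2=1/\lambda,\qquad\phi^2\ge\phi_0^2\,e^{s(\psi-\epsilon)} .
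$$
With $r=\lfloor j/2\rfloor$, Lemma B.3 gives
$$
\int_{\mathcal S_j}e^{-\beta D_j(y)}\exp\Bigl(s\sum_{i<r}\bigl(\psi(u_i(y))-\epsilon\bigr)\Bigr)dy\le e^{o(j)} .
$$
Thus the sets on which $\sum_{i<r}\psi(u_i)\ge2\epsilon r$ are light. Outside them,
$$
D_j\ge D_{2r}>2\omega_*(r-H_{j,\tau})-2\epsilon r\ge(\omega_*-\epsilon)j-2H_{j,\tau}-1 . \qquad∎
$$

### B.4 Hits Are Rare

**Lemma B.5.** *Fix $\epsilon>0$. For almost every $\lambda>1$ there is $\tau>0$ such that the sets $\{y\in\mathcal S_j:H_{j,\tau}(y)\ge\epsilon j\}$ are light.*

*Proof.* We integrate over $y$ and $\lambda$ together. A hit nearly determines both, and this gives the gain.

*Setup.* Fix $\lambda_0>1$, and put $\eta=\epsilon\log\lambda_0/7$ and $\lambda_1=\lambda_0e^{\eta}$. Countably many intervals $[\lambda_0,\lambda_1]$ cover $(1,\infty)$, so it suffices to treat one. Define $\beta_0$ by $h(\beta_0)=\log\lambda_0$, so that $\beta\ge\beta_0$ on this interval. Let
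$$
w_L(x,\lambda)=\exp\Bigl(-\beta_0\sum_{s<L}(1-\cos x\lambda^s)\Bigr),
$$
$$
\Lambda_L=\Bigl\{\lambda\in[\lambda_0,\lambda_1]:\ \sup_z\int_z^{z+1}w_L(x,\lambda)\,dx\le\lambda_0^{-L}e^{\eta L}\Bigr\}.
$$
Apply (2) with $\alpha=\beta_0$ and $y=x\lambda^{L-1}$. It shows that each separated $\lambda$ in the interval belongs to $\Lambda_L$ for all large $L$. So it suffices to prove the claim almost everywhere on $\Lambda_L$, for each sufficiently large $L$. Below, $C$ depends only on $\lambda_0$ and $\lambda_1$, while $C_L$ may also depend on $L$.

On $\Omega=[1,\lambda_1]\times\Lambda_L$, put $x_i(t,\lambda)=t\lambda^i$. For $y=t\lambda^{j-1}$, the phases in $D_j(y)$ are $x_0,\dots,x_{j-1}$. We say there is a hit at $i$ if $x_i$ and $x_{i+1}$ both lie within $\tau$ of $2\pi\mathbb Z$.

*Cells.* A *level-$i$ cell* is a measurable subset of $\Omega$ on which $x_i$ and $x_{i+1}$ each oscillate by at most 1. Let $X$ be the supremum of $x_i$ on the cell, so that $x_i\ge X/2$ there. Any two points satisfy
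$$
(\lambda-\lambda')\,x_i=(x_{i+1}-x'_{i+1})+\lambda'(x_i'-x_i). \tag{3}
$$
Hence $\lambda$ oscillates by at most $C/X$ on the cell. Since $X\ge\lambda_0^i$, the cell has area at most $C\lambda_0^{-2i}$.

*Splitting a cell.* We claim that if $L$ is large and $\tau=\tau(L)$ is small, every level-$i$ cell splits into level-$(i+L)$ cells $\mathcal C$ with
$$
\sum_{\mathcal C}\ \sup_{\mathcal C}\Bigl[w_L(x_i,\lambda)\,\lambda_0^{L\,\mathbf 1\{\text{hit at }i\}}\Bigr]\le\lambda_0^Le^{4\eta L}. \tag{4}
$$
In the coordinates $(x_i,\lambda)$, use rectangles with side lengths
$$
\tfrac12\lambda_1^{-L-1}\qquad\text{and}\qquad\frac{\lambda_1^{-L-1}}{4X(L+1)},
$$
restricted to $x_i\le2X$ and $\lambda\le\lambda_1$. On such a rectangle, $x_i\lambda^s$ oscillates by at most $\lambda_1^{s-L-1}$ for $s\le L+1$. So the rectangle cuts out a level-$(i+L)$ cell, and $w_L$ varies on it by at most a factor $C$.

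Cover the part of the cell without a hit by a grid of these rectangles. There are at most $CL\lambda_1^L$ strips in the $\lambda$ direction. Each strip that meets the cell contains some $\lambda'\in\Lambda_L$. Comparing with an integral at $\lambda'$, the rectangles in this strip contribute at most
$$
C\lambda_1^L\,\sup_z\int_z^{z+2}w_L(x,\lambda')\,dx\le Ce^{2\eta L}.
$$

On the part with a hit, and for $\tau\le1$, each of $x_i$ and $x_{i+1}$ is close to a single multiple of $2\pi$. Each therefore oscillates by at most $2\tau$, and by (3), $\lambda$ oscillates by at most $C\tau/X$. For $\tau$ small in terms of $L$, this part fits in one rectangle. It contributes at most $\lambda_0^L$.

The total is at most $CL\lambda_0^Le^{3\eta L}$. This proves (4) for large $L$.

*Iteration.* Fix a residue $0\le a<L$. Let $H^{(a)}$ count the hits at indices $i\equiv a\pmod L$ with $i\le j-L$. Split $\Omega$ into at most $C_L$ level-$a$ cells, and apply (4) at these indices in turn. The weight $w_j(t,\lambda)$ is at most the product of the block weights $w_L(x_i,\lambda)$. The final cells have level above $j-L$, so the area bound gives
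$$
\iint_\Omega w_j(t,\lambda)\,\lambda_0^{LH^{(a)}}\,dt\,d\lambda\le C_L\,\lambda_0^{-2j}\bigl(\lambda_0^Le^{4\eta L}\bigr)^{j/L}.
$$
If there are at least $\epsilon j$ hits, then $LH^{(a)}\ge\epsilon j-L$ for some $a$. Use $dy=\lambda^{j-1}dt$ and the symmetry $y\mapsto-y$ to obtain
$$
\int_{\Lambda_L}\int_{\mathcal S_j}e^{-\beta D_j}\,\mathbf 1\{H_{j,\tau}\ge\epsilon j\}\,dy\,d\lambda\le C_L\,e^{5\eta j}\lambda_0^{-\epsilon j}=C_L\,e^{-2\eta j}.
$$
By Markov's inequality and Borel–Cantelli, for almost every $\lambda\in\Lambda_L$ the inner integral is at most $e^{-\eta j}$ for all large $j$. ∎

### B.5 Proof of Proposition B.1

Take a separated $\lambda$ for which Lemma B.5 holds for every rational $\epsilon$.

For small $s>0$ we have $h(\beta)-h(\beta-s)<s(\omega_*+\epsilon)$. So (2) with $\alpha=\beta-s$ and Markov's inequality show that the sets $\{D_j>(\omega_*+\epsilon)j\}$ are light.

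For the lower tail, take $\tau$ from Lemma B.5 and apply Lemma B.4 with this $\tau$. Outside light sets, $D_j\ge(\omega_*-3\epsilon)j-1$. Since $\epsilon$ is arbitrary, the proposition follows. ∎

**Corollary B.6.** *For these $\lambda$ there is $\zeta_0>0$ with $D_j(y)\ge\zeta_0j$ for all $j\ge1$ and all integers $y\in\mathcal S_j$. Moreover, for every $\alpha>\beta$,*
$$
Z_\alpha:=\sum_{j\ge1}\ \sum_{y\in\mathcal S_j\cap\mathbb Z}e^{-\alpha D_j(y)}<\infty .
$$

*Proof.* Take $\epsilon=\omega_*/2$ in Proposition B.1. For large $j$, each integer in $\mathcal S_j$ has either $D_j\ge\omega_*j/2$ or $e^{-\beta D_j}\le e^{-\zeta j}$. Each of the finitely many remaining integers has $D_j(y)\ge1-\cos y>0$. This proves the first claim. Together with (2), it bounds the $j$-th inner sum by $e^{-(\alpha-\beta)\zeta_0j+o(j)}$. ∎

## C Lower Bounds on the Softmax Normalizer

A causal head sees mostly positive displacements, so it could try to suppress them with sine terms. The next lemma shows that this gains little.

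**Lemma C.1.** *Let the frequencies be arbitrary, let $M\ge1$ be an integer, and let $\|c\|_1\le B$ with $B\ge1$. Let $F$ contain every index $l$ with $|\theta_l|MB>1$. Then*
$$
\sum_{y=0}^{M-1}e^{-G_c(y)}\ge\frac M2\exp\Bigl(-\sum_{l\in F}h\bigl((\operatorname{Re}c_l)_+\bigr)-3B^{2/3}\Bigr).
$$

*Proof.* The indices outside $F$ contribute at most 1 to $|G_c(y)|$. Below, sums over $l$ run over $l\in F$ with $c_l\ne0$. Put
$$
a_l=(\operatorname{Re}c_l)_++B^{-1/3}|c_l|,\qquad b_l=\operatorname{Im}c_l,\qquad s(y)=\sum_lb_l\sin\theta_ly .
$$
Let $K(y)=(1-|y|/M)_+$. Its Fourier transform is nonnegative and equals $M$ at zero. Let $\pi$ be the probability measure on $\mathbb Z$ proportional to $K(y)\exp\bigl(-\sum_la_l(1-\cos\theta_ly)\bigr)$, and let $Z$ be its normalizer.

For $a\ge0$, the Fourier coefficients of $e^{a\cos u}$ are nonnegative. Expanding each factor in its Fourier series has two consequences. Keeping only the constant term gives
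$$
Z\ge M\,e^{-\sum_lh(a_l)}.
$$
Taking absolute values term by term shows that, for $a_l'\ge0$, the sum $\sum_yK(y)\prod_le^{a_l'\cos(\theta_ly-\varphi_l)}$ is largest when all $\varphi_l=0$.

Now write $a_l\cos u+tb_l\sin u=a_l'\cos(u-\varphi_l)$, where $a_l\le a_l'\le a_l+t^2b_l^2/(2a_l)$. The second consequence yields
$$
\mathbb E_\pi e^{ts}\le e^{\sum_l(a'_l-a_l)}\le\exp\Bigl(\frac{t^2}2\sum_l\frac{b_l^2}{a_l}\Bigr)\le e^{t^2B^{4/3}/2}.
$$
By symmetry $\mathbb E_\pi s=0$, so letting $t\to0$ gives $\mathbb E_\pi s^2\le B^{4/3}$.

For $0\le y<M$ we have $G_c(y)\le1+\sum_la_l(1-\cos\theta_ly)+|s(y)|$, and the right side is even in $y$. With Jensen's inequality,
$$
\sum_{y=0}^{M-1}e^{-G_c(y)}\ge\frac{Z}{2e}\,\mathbb E_\pi e^{-|s|}\ge\frac{Z}{2e}\,e^{-B^{2/3}} .
$$
Finally, $h$ is 1-Lipschitz, so $\sum_lh(a_l)\le\sum_lh((\operatorname{Re}c_l)_+)+B^{2/3}$. ∎

Let $c^*$ be the vector with $c_l^*=\beta$ for $l<n$ and $c_l^*=0$ otherwise.

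**Lemma C.2 (Stability).** *Fix any $\lambda>1$ and $\bar\omega<\omega_*$, and let $m\ge n$ and $0\le\omega\le\bar\omega$. Suppose that*
$$
\|c\|_1\le\beta n+o(n),\qquad\Phi(c)\le\omega\,(\beta n-\|c\|_1)+o(n).
$$
*Then $\|c-c^*\|_1=o(n)$.*

*Proof.* Put $B=2\beta n$ and $n'=n+\lceil\log_\lambda B\rceil$. Let $a_l=(\operatorname{Re}c_l)_+$, with $c_l=0$ for $l\ge m$. Lemma C.1 with $M=\lceil N/2\rceil$ and $F=\{l<n'\}$ gives
$$
\Phi(c)\ge\sum_{l<n'}\bigl(h(\beta)-h(a_l)\bigr)-o(n).
$$
Let $\Gamma(a)=h(\beta)+\omega_*(a-\beta)-h(a)\ge0$. Combining the two bounds on $\Phi(c)$,
$$
(\omega_*-\omega)(\beta n-\|c\|_1)+\omega_*\Bigl(\|c\|_1-\sum_{l<n'}a_l\Bigr)+\sum_{l<n'}\Gamma(a_l)\le o(n).
$$
The first term is at least $-o(n)$. The other two are nonnegative, so both are $o(n)$.

The function $\Gamma$ is strictly convex and vanishes only at $\beta$. Thus $|a-\beta|\le\delta+C_\delta\Gamma(a)$ for every $\delta>0$, and $\sum_{l<n'}|a_l-\beta|=o(n)$.

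The middle term gives $\sum_{l\ge n'}|c_l|=o(n)$ and $\sum_{l<n'}(|c_l|-a_l)=o(n)$. Since $|c_l-a_l|^2\le2|c_l|(|c_l|-a_l)$, Cauchy–Schwarz gives $\sum_{l<n'}|c_l-a_l|=o(n)$. As $n'-n=o(n)$, the lemma follows. ∎

## D Proof of Theorem 4.3

Fix $\lambda$ as in Section B.5. Taking real parts in (1) gives
$$
\mathbb E_\nu D_j\le\omega j\qquad(j\le n). \tag{5}
$$

### D.1 The Local Slash

Let $j\le n$. By Corollary B.6, $D_j\ge\zeta_0j/2$ on the integers in all shells with index in $(j/2,j]$. By (5), these shells have total mass at most $2\omega/\zeta_0$. Summing over $j=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ gives
$$
p:=\nu(y\ne0)\le\frac{2\omega}{\zeta_0}(1+\log_2n). \tag{6}
$$
This proves (i).

### D.2 Frequency Selection

By (1), $\omega\|c\|_1=\sum_{y\ne0}\nu(y)G_c(y)$. Since $\Phi\ge0$, we have $G_c(y)\le\log(1/\nu(y))$. For any $\alpha>\beta$, the log-sum inequality and (5) give
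$$
\omega\|c\|_1\le\alpha\,\mathbb E_\nu D_n+p\log\frac{Z_\alpha}{p}\le\alpha\omega n+p\log\frac1\omega+\omega Z_\alpha .
$$
By (6) and the lower bound on $\omega$, the last two terms are $o(\omega n)$. Letting $\alpha\downarrow\beta$ gives $\|c\|_1\le\beta n+o(n)$.

By (2), $\Phi(c^*)=o(n)$. Optimality of $c$ then gives $\Phi(c)\le\omega(\beta n-\|c\|_1)+o(n)$. Lemma C.2 yields $\|c-c^*\|_1=o(n)$. Hence $G_c=\beta D_n+o(n)$ uniformly, $\Phi(c)=o(n)$, and
$$
\nu(y)=e^{-\beta D_n(y)+o(n)} . \tag{7}
$$
This proves (ii).

### D.3 Long-Range Attention

Call a set *negligible* if its $\nu$-mass is at most $e^{-\zeta n}$ for some $\zeta>0$ and all large $N$. Such a mass is $o(\omega)$. Fix $0<\delta<\min(\epsilon,\omega_*)$, and put
$$
p_{\rm far}=\nu(|y|>N^{1-\delta}),\qquad p_{\rm mid}=\nu(N^\epsilon\le|y|\le N^{1-\delta}).
$$

*Upper bound.* On $\mathcal S_j$ with $j\le n$ we have $D_j\le D_n\le D_j+O(1)$. By (7) and Proposition B.1, outside a negligible set every $y$ with $|y|\ge N^\epsilon$ satisfies
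$$
(\omega_*-\delta)\log_\lambda|y|\le D_n(y)\le(\omega_*+\delta)\log_\lambda|y|+O(1). \tag{8}
$$
Inserting the lower bound into (5) with $j=n$ gives
$$
(\omega_*-\delta)\bigl[(1-\delta)\,p_{\rm far}+\epsilon\,p_{\rm mid}\bigr]\le(1+o(1))\,\omega . \tag{9}
$$

*Lower bound.* We use the slowest active frequencies. Let $j=\lceil(1-\delta)n\rceil$ and
$$
T(y)=D_n(y)-D_j(y)=D_{n-j}(\lambda^{-j}y).
$$
By (ii), all but $o(n)$ indices $l<n$ have $c_l=\beta+o(1)$. For these, (1) gives $\operatorname{Re}g_l=(1-o(1))\omega$. Since $\operatorname{Re}g_l\ge0$ for every $l$,
$$
\mathbb E_\nu T\ge(1-o(1))\,\omega\,(n-j).
$$
On $|y|\le N^{1-\delta}$ we have $T=O(1)$, and $T(0)=0$. By (6), these lags contribute $o(\omega n)$ to the expectation.

Next, cut $[-\lambda^n,\lambda^n]$ into intervals of length $\lambda^j$. On each one, $T$ oscillates by $O(1)$, and the sum of $e^{-\beta D_j}$ is at most $e^{o(n)}$ by (2). For $0<s<\beta$, a second use of (2) gives
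$$
\sum_{y\in Y}e^{-\beta D_n(y)+sT(y)}
\le e^{o(n)}\int_{|z|\le\lambda^{n-j}+1}e^{-(\beta-s)D_{n-j}(z)}dz
\le e^{(n-j)(h(\beta)-h(\beta-s))+o(n)} .
$$
Take $s$ small and use (7). The set $\{T>(\omega_*+\delta)(n-j)\}$ is then negligible. Since $T\le2n$, it also contributes $o(\omega n)$ to $\mathbb E_\nu T$. Therefore
$$
(\omega_*+\delta)\,p_{\rm far}\ge(1-o(1))\,\omega . \tag{10}
$$

*Conclusion.* Let $N\to\infty$ and then $\delta\to0$ in (9) and (10). We get $p_{\rm far}/\omega\to1/\omega_*$ and $p_{\rm mid}/\omega\to0$. Part (iii) follows, because
$$
\nu(N^\epsilon\le|y|\le N^{1-\epsilon})\le p_{\rm mid},
\qquad
p_{\rm far}\le\nu(|y|>N^{1-\epsilon})\le p_{\rm far}+p_{\rm mid}.
$$

### D.4 Long-Range Slashes

We have $\beta\omega_*\log_\lambda N=\sigma\log N$. So for small $\delta$ and large $N$, every $y\in Y$ that satisfies (8) and $|y|>N^{1-\delta}$ belongs to $\mathcal R_\epsilon$. The long-range mass outside $\mathcal R_\epsilon$ is thus at most $p_{\rm mid}+o(\omega)$. Letting $\delta\to0$ shows that it is $o(\omega)$.

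By (7), each $y\in\mathcal R_\epsilon$ has score between $N^{-\sigma-\epsilon-o(1)}$ and $N^{-\sigma+\epsilon+o(1)}$. These scores sum to $(1+o(1))\,\omega/\omega_*=N^{-o(1)}$, which gives the bounds on $|\mathcal R_\epsilon|$. This proves (iv). ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** Let $\bar q$ and $\bar k$ be the mean query and mean key, and let $\bar c$ be the coefficients of the constant head they define. By independence,
$$
\mathbb E[L_\Delta-L_{\Delta+y}]=G_{\bar c}(y)\qquad(y\in Y).
$$
Removing the self-attention term can only decrease $-\log S_\Delta$. Jensen's inequality then gives $\Phi(\bar c)\le\mathbb E[-\log S_\Delta]=o(n)$.

Apply Lemma C.2 with $\omega=0$ along any subsequence on which $\|\bar c\|_1\le\beta n$. It shows that $\|\bar c\|_1\ge\beta n-o(n)$. The first claim now follows from
$$
\|\bar c\|_1\le\|\bar q\|\,\|\bar k\|,\qquad
r_1(Q)\ge\frac{\|\bar q\|^2}{\mathbb E\|q\|^2},\qquad
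r_1(K)\ge\frac{\|\bar k\|^2}{\mathbb E\|k\|^2}.
$$

If $B=\beta n+o(n)$, then $r_1(Q)$ and $r_1(K)$ tend to one, since each is at most one. Also $\|\bar c\|_1\le B$, so Lemma C.2 gives $\|\bar c-c^*\|_1=o(n)$. Hence, uniformly in $y$,
$$
\mathbb E[-\log S_{\Delta+y}]=\mathbb E[-\log S_\Delta]+G_{\bar c}(y)=\beta D_n(y)+o(n).
$$
Jensen's inequality gives the bound on $\mathbb E\,S_{\Delta+y}$. ∎

**Proof of Corollary 5.2.** For any new frequencies and target lag, the coefficients have moduli $\gamma|c_l|$. Their sum is $O(n)$. By Theorem 4.3(ii) and the Lipschitz property of $h$,
$$
\sum_lh(\gamma|c_l|)=n\,h(\gamma\beta)+o(n).
$$
Apply Lemma C.1 with $M=\lceil N'/2\rceil$ and $F$ the set of all indices. The score is at most $4e^{nh(\gamma\beta)+o(n)}/N'$. Since $n\,h(\beta)=\log N+O(1)$, this is the stated bound. ∎
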